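# Preference Completion from Arbitrary Partial Rankings with $d^{3/2+\gamma}$ Comparisons: Fixed Rank, Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative preference completion when each entity supplies a partial ranking made of arbitrarily chosen pairwise comparisons. Let $d$ be the total number of items and entities. Learning each entity separately takes about $d^2$ comparisons, while exhaustive search over low rank matrices takes time exponential in $d$. We show that for every fixed rank and every fixed $\eta,\gamma>0$, $d^{3/2+\gamma}$ comparisons and time $\exp(d^\gamma)$ suffice to predict unseen comparisons with expected error within $\eta$ of the best matrix of that rank. Nothing is assumed about the sampling distribution or the noise. The competing matrix has bounded entries and is charged for comparisons that it satisfies with margin below $\exp(-d^{\gamma/10})$. The predictions need not be transitive. If noisy 3-XOR is subexponentially hard, the exponent $3/2$ cannot be lowered, even at rank one. The main step is a structure theorem for 3-uniform hypergraphs, proved by adapting spatial coupling from coding theory.

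## 1 Introduction

Collaborative preference completion infers the rankings of $d_2$ entities over $d_1$ items from a small part of each ranking, on the premise that the underlying scores form a low rank matrix. Gunasekar, Koyejo and Ghosh [12] proposed fitting the observed order, with a margin $\epsilon$, instead of the observed scores. They distinguished strict total orders, blockwise total orders, and partial orders given by an arbitrary directed acyclic graph (DAG). The last kind is the one that standard matrix completion cannot express. Their guarantee bounds a surrogate loss in terms of the nuclear norm, for lists drawn uniformly at random.

This leaves open whether low rank can be exploited efficiently for general partial rankings. Two baselines are known. A permutation can be learned for each entity separately in polynomial time [14], using $\tilde O(d_1d_2)$ comparisons in total. Exhaustive search needs only $\tilde O(d_1+d_2)$ comparisons at fixed rank [25], but takes exponential time.

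The difficulty is that the choice of comparisons may depend on the preferences. Entities may report only close calls, and different entities may compare unrelated pairs of items. We therefore allow:

1. *Any design.* The compared pairs may have any structure and may depend on the true scores.
2. *Any noise.* The learner competes with the best low rank matrix for the data at hand.
3. *Small margins.* The margin may be far smaller than any inverse polynomial in $d=d_1+d_2$.

Our contributions are as follows. In each, the rank $r$, the excess error $\eta$ and the exponent $\gamma$ are fixed, and $d$ is large.

- For margins $\epsilon\ge\exp(-d^{\gamma/10})$, we learn from $d^{3/2+\gamma}$ arbitrary comparisons in time $\exp(d^\gamma)$ (Theorem 5). To our knowledge, no subquadratic bound was known for arbitrary designs at this running time, even for in-principle noiseless data of large fixed rank.
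- Under a standard conjecture on noisy 3-XOR, the exponent $3/2$ is optimal for such running times (Proposition 6).
- We prove that in a sufficiently dense 3-uniform hypergraph one can find a dense part on which solutions of trilinear problems can be weakly list decoded (Theorem 1).

The predictor is assembled from many low rank models, so it need not be transitive. The constants are very large. The result settles an exponent and is not a practical method.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. Entropy $H$ and mutual information $I$ are in nats. A function is *bounded* if it takes values in $[-1,1]$. Constants may depend on $r,\eta,\gamma$, but not on $d$. Running times count operations on real numbers, with matrix exponentials at polynomial cost.

## 2 Related Work

**Preference completion:** Guarantees for nuclear norm estimators from comparisons concern a surrogate loss or a parametric choice model, and depend on the sampling design [12, 22, 23]. Katz-Samuels and Scott [16] allow unknown monotone transformations, with uniformly sampled ratings. Online matrix prediction allows arbitrary designs, but its bounds grow polynomially with a norm or an inverse margin [14, 15]. Margins can be polynomially small even for matrices of sign rank three [13].

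**Ternary constraints:** The threshold $d^{3/2}$ is familiar from tensor completion with uniform samples [6] and from refuting semirandom Boolean constraints [2]. Those results concern bounded norms or Boolean variables, whereas our variables need high precision. Approximation schemes for worst case ternary constraints need nearly $d^3$ constraints to run in time $\exp(d^\gamma)$ [8]. For graphs, one can instead decompose and enumerate top eigenspaces [4]. Theorem 1 plays that role for hypergraphs.

**Sources of the techniques:** Splitting a derivation between two parties and applying a matrix inequality comes from lower bounds for local codes [17, 18]. The resulting list is built as in online learning of quantum states [1]. Our split adapts threshold saturation for spatially coupled codes [19, 20]. Optimizing an entropy functional to gain inequalities is in the spirit of [11]. We also use regularity by energy increments [10, 26, 27] and semialgebraic regularity [9, 21].

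## 3 Preference Completion from Arbitrary Partial Rankings

A *comparison* is a tuple $(i,k,j,y)\in[d_1]^2\times[d_2]\times\{\pm1\}$, where $y=1$ means that entity $j$ prefers item $i$ to item $k$. A family of DAGs is a list of comparisons. Repeated and contradictory comparisons are allowed.

**Definition 1 (Margin error).** A matrix $X$ *violates* a comparison if $y(X_{ij}-X_{kj})<\epsilon$. We write $\mathrm{err}_\epsilon(X)$ for the fraction of a list, or the probability under a distribution, of comparisons that $X$ violates. Let $\mathcal X_r$ be the set of matrices in $[-1,1]^{d_1\times d_2}$ of rank at most $r$.

Thus $\mathrm{err}_\epsilon(X)=0$ exactly when every column of $X$ lies in its $\epsilon$-margin isotonic set in the sense of [12].

**Assumption 1 (Regime).** The parameters $r\ge1$, $\eta\in(0,1)$ and $\gamma\in(0,1/2]$ are fixed, $d\ge d_0(r,\eta,\gamma)$, and $\exp(-d^{\gamma/10})\le\epsilon\le1$.

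### 3.1 A Piecewise Low Rank Estimator

We first discretize. Every $X\in\mathcal X_r$ factors as $UV^\top$ with entries in $[-1,1]$: express the rows of $X$ in a maximum volume basis of rows and use Cramer's rule. Let $q=\lceil4r/\epsilon\rceil$. Rounding both factors to multiples of $1/q$ changes each $X_{ij}-X_{kj}$ by at most $\epsilon/2$. After scaling by $q$, every comparison with $|X_{ij}-X_{kj}|\ge\epsilon$ has the sign of

$$u_i\cdot v_j-u_k\cdot v_j+\tfrac12,\qquad u_i,u_k,v_j\in\{-q,\dots,q\}^r. \tag{1}$$

This is a trilinear form in $(u_i,1)$, $(u_k,1)$ and $(v_j,1)$, and it never vanishes.

A *hypergraph* $E$ will always be 3-partite, with parallel edges allowed. An edge $e$ has one endpoint $v_a(e)$ in each *slot* $a\in\{1,2,3\}$. We write $V_a(E)$ for the set of endpoints in slot $a$.

**Definition 2 (Instance).** An instance consists of a hypergraph whose edges are comparisons, label sets $\mathcal A_a\subset\mathbb R^{(r+1)^2}$ with $\ln|\mathcal A_a|=O(d^{\gamma/10})$, and a trilinear form that does not vanish on $\mathcal A_1\times\mathcal A_2\times\mathcal A_3$. A labeling of the vertices gives each edge the sign $s_e$ of the form. We require that for each $X\in\mathcal X_r$, some labeling has $s_e=\operatorname{sign}(X_{ij}-X_{kj})$ whenever $|X_{ij}-X_{kj}|\ge\epsilon$.

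By (1), any list of comparisons is an instance with slots $i,k,j$. We call this the *natural instance*.

The estimator receives a list of comparisons in which some outcomes $y$ are hidden. Without looking at any outcome, it divides almost all of the list into instances with many more edges than vertices. It fits a labeling to the revealed outcomes of each instance, and uses that labeling to predict the hidden ones.

## 4 Optimization Algorithm

The instances must be chosen so that fitting is tractable. The following property is sufficient. Expectations in it are over a uniform edge.

**Definition 3 (Listable).** A hypergraph is $(\tau,\sigma)$-listable if the following holds for every slot $a$ and every bounded $M$ on the edges. In time $\exp(d^{\gamma/2})$ one can compute a list of bounded functions on $V_a$ such that, for all bounded $f_1,f_2,f_3$,

$$\big|\mathbb E\,M(e)f_1(v_1)f_2(v_2)f_3(v_3)\big|\ge\tau\quad\Longrightarrow\quad \mathbb E\,f_a(v_a)g(v_a)\ge\sigma\ \text{ for some listed }g.$$

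### 4.1 Finding Listable Instances

Put $c=\frac12+\frac{\gamma}{50}$ and

$$\Psi(E)=\ln|E|-c\sum_a\ln|V_a(E)|.$$

**Theorem 1.** For every $\tau>0$ there is $\sigma=\sigma(\tau,\gamma)\in(0,1]$ such that the following holds for large $d$. Given a nonempty hypergraph $E$ with at most $d^2$ edges, one can find in polynomial time a $(\tau,\sigma)$-listable $E'\subseteq E$ with $\Psi(E')\ge\Psi(E)$.

The proof is in Appendices A.1–A.3 and has three parts.

First, we pass to a local maximizer of $\Psi$. There, information about an edge is at least about $c$ times the total information about its endpoints.

Second, we grow a tree of random edges from a vertex and divide its leaves between two parties. Because $c>1/2$, this can be done so that neither party learns much about the root. This step is the source of the exponent $3/2$.

Third, we show that the product of the two parties' leaf values still correlates with $f_a$ at the root. So $f_a$ correlates with the values of one bilinear form on a known family of matrices of small norm, and such functions can be enumerated.

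Let $\Delta=\lceil d^{\gamma/5}\rceil$ and $m=\lceil d^{3/2+\gamma/2}\rceil$.

**Lemma 2.** Fix $\tau>0$. From the indices of any $m$ comparisons one can construct, in polynomial time, a $(\tau,\sigma)$-listable instance on a nonempty sublist $E$, with $|E|\ge\Delta\max_a|V_a(E)|$.

### 4.2 Fitting an Instance

The label sets are large, and the sign is discontinuous. The next lemma replaces labels by a constant number of cells, adapted to our current belief about each vertex.

**Lemma 3.** For each $\theta>0$ there is $C=C(r,\theta)$ with the following property. From a distribution $\pi$ of full support on $\mathcal A_a$, one can compute in time $\mathrm{poly}(|\mathcal A_a|)$ transition probabilities $p(t\mid\alpha)$, $t\in[C]$. Define cell $t$ as $\{\alpha:p(t\mid\alpha)>0\}$. For any three distributions, one per slot, draw the pairs $(\alpha_a,t_a)$ independently. With probability at least $1-\theta$, the form has constant sign on the product of the three cells.

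**Lemma 4.** Let $\tau=\theta/(3C^3)$. Given a $(\tau,\sigma)$-listable instance and bounded weights $w_e$, one can maximize $\sum_ew_es_e$ over labelings to within $3\theta|E|$, in time $\exp(O(d^{3\gamma/5}))$.

**Algorithm 1.** Set $\theta=\eta/4$.

1. While at least $m$ comparisons remain, extract an instance by Lemma 2 and remove its edges.
2. Apply Lemma 4 to each instance, with $w_e=y_e$ on revealed edges and $w_e=0$ on hidden edges.
3. Predict $s_e$ on the edges of each instance, and $+1$ on the remaining comparisons.

### 4.3 Computational Complexity

A list of $N$ comparisons yields at most $N$ instances. Algorithm 1 therefore takes time $N\exp(O(d^{3\gamma/5}))$.

## 5 Generalization Error

**Theorem 5.** Under Assumption 1, the following hold.

(a) Fix any list of $N\ge d^{3/2+\gamma}$ comparisons, and hide each outcome independently with probability $1/2$. Algorithm 1 runs in time $N\exp(d^\gamma)$, and its expected number of errors on the hidden outcomes is at most
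$$\frac N2\Big(\inf_{X\in\mathcal X_r}\mathrm{err}_\epsilon(X)+\eta\Big).$$

(b) Let $\mathcal D$ be any distribution on comparisons. From $\lceil d^{3/2+\gamma}\rceil$ independent samples, a randomized algorithm computes in time $\exp(d^\gamma)$ a predictor $\hat y:[d_1]^2\times[d_2]\to\{\pm1\}$ with
$$\mathbb E\ \mathbb P_{\mathcal D}\big[\hat y(i,k,j)\ne y\big]\le\inf_{X\in\mathcal X_r}\mathrm{err}_\epsilon(X)+\eta.$$

The lower bound uses the following conjecture, which is consistent with the best known tradeoffs for random 3-XOR [24].

**Conjecture (Noisy 3-XOR).** Draw $x\in\{\pm1\}^n$ and $n^{3/2-\gamma}$ triples $(i,k,j)\in[n]^3$ uniformly. Label each triple by $x_ix_kx_j$, flipped independently with probability $0.1$. For every $\gamma>0$ there is $\xi>0$ such that no algorithm running in time $\exp(n^\xi)$ distinguishes these labels from random signs with advantage $0.1$.

**Proposition 6.** Assume the conjecture. For every $\gamma>0$ there is $\xi>0$ such that no algorithm attains the guarantee of Theorem 5(b) with $d^{3/2-\gamma}$ samples and time $\exp(d^\xi)$, even for $r=1$, $\epsilon=1/3$ and $\eta=0.05$.

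The reduction is of a standard kind [6, 7].

## 6 Conclusion

At fixed rank and accuracy, general partial rankings can be completed from $d^{3/2+\gamma}$ comparisons in time $\exp(d^\gamma)$, for every $\gamma>0$ and all margins above $\exp(-d^{\gamma/10})$. Under the noisy 3-XOR conjecture the exponent is sharp. The hard example has a uniform design, so adversarial designs cost nothing further in the exponent. It remains open whether quasi-polynomial time suffices, and whether the output can be made transitive.

## A Estimator and Algorithm

### A.1 Hiding the Root of a Tree

A *template* is a finite rooted binary tree in which each node has a slot, and the two children of a node have the other two slots. A law $Q$ on edges defines a random *sample* of the template. The root value is drawn from the marginal of $Q$ in its slot. Each internal node $u$ draws an edge $e_u$ from $Q$ conditioned on containing its value $v_u$, and passes the other two endpoints to its children. Every $e_u$ has law $Q$.

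A *split of depth $D$* is a pair $(L,R)$ of disjoint node sets in the complete template of depth $D$, such that every path from the root to depth $D$ meets $L\cup R$ exactly once. Its *leak* is $I(v_{\rm root};v_L)+I(v_{\rm root};v_R)$.

To obtain a *posterior of depth $D$* of $Q$, draw $e\sim Q$, grow independent depth $D$ samples from its three endpoints, and condition $e$ on given values at a fixed set of nodes. Finally, put

$$\Phi(Q)=H_Q(e)-c\sum_aH_Q(v_a).$$

**Lemma 7.** There are $D\ge2$ and $\zeta>0$, depending only on $\gamma$, with the following property. Let $Q$ be a law on at most $d^2$ edges, and suppose that $\Phi(Q')\le\Phi(Q)+\zeta\ln d$ for every posterior $Q'$ of depth $D$. Then for each root slot, some split of depth $D$ has leak at most $(\gamma/20)\ln d$.

**Proof.** Put $h=2\ln d$, which bounds $H(v_a)$. Let $Y$ be the values at a set of nodes as in the definition of a posterior. Averaging the hypothesis over $Y$ gives

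$$I(e;Y)\ge c\sum_aI(v_a;Y)-\zeta h. \tag{2}$$

The same holds if the node set is chosen by independent randomness that is included in $Y$.

*Channels.* A channel on slot $a$ is a random map applied to $v_a$. Write $\varnothing$ for a constant channel, and $A\preceq A'$ if the output of $A$ can be simulated from that of $A'$. An average of channels picks one at random and reveals the choice.

Let $J_a(A,B)$ be the information about $v_a$ in conditionally independent outputs of $A$ and $B$. It is symmetric and linear under averaging, and we extend it bilinearly to formal differences. If $A\preceq A'$ and $B\preceq B'$, then

$$0\le J_a(A'-A,B')\le J_a(A'-A,B)\le J_a(A'-A,\varnothing). \tag{3}$$

To see this, simulate $A$ from $A'$. Then $J_a(A'-A,B)=H(A'\mid A,B)-H(A'\mid A,v_a)$, which is nonnegative and can only fall when $B$ is replaced by $B'$.

*The coupled system.* Take integers $w,n\ge2$, to be chosen below, and put $\Lambda=2nw+1$. Write $\operatorname{avg}_o$ for the average over $o\in\{0,\dots,w-1\}$. For each slot, level $\ell\ge0$ and integer positions $s,t$, define channels recursively:

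- $W^\ell_s=\varnothing$ for $s\le0$. It is the identity if $s>\Lambda$, or if $s\ge1$ and $\ell=0$.
- $A^\ell_t=\operatorname{avg}_oW^\ell_{t-o}$.
- $B^\ell_t$ draws an edge through the given vertex and applies $A^\ell_t$ independently to the other two endpoints. It reports only those two outputs.
- $\widehat W^\ell_s=\operatorname{avg}_oB^\ell_{s+o}$, and $W^{\ell+1}_s=\widehat W^\ell_s$ for $1\le s\le\Lambda$.

By induction on $\ell$, we have $W^\ell_s\preceq W^\ell_{s+1}$ and $W^{\ell+1}_s\preceq W^\ell_s$. The nonnegative numbers

$$\varepsilon_\ell=\sum_a\sum_{s=1}^{\Lambda}J_a(W^\ell_s-W^{\ell+1}_s,\varnothing)$$

have sum at most $3\Lambda h$. Fix $\ell<D$ with $\varepsilon_\ell\le3\Lambda h/D$, and drop the superscript $\ell$.

Let $\mathcal I(t)$ be the information about $e$ obtained by applying $A_t$ to each of its three endpoints. Then $\mathcal I(0)=0$. Fix $T$ with $w\le T\le\Lambda$. We bound $\mathcal I(T)$ from both sides.

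*Upper bound.* Write $\partial W_s=W_s-W_{s-1}$. Upgrade the three endpoints from $A_{t-1}$ to $A_t$, one at a time. At each upgrade, the other two endpoints supply a channel that dominates $B_{t-1}$. The chain rule and (3) give

$$\mathcal I(t)-\mathcal I(t-1)\le\sum_aJ_a(A_t-A_{t-1},B_{t-1})=\sum_a\operatorname{avg}_oJ_a(\partial W_{t-o},B_{t-1}).$$

Sum over $t\le T$, substitute $s=t-o$, and add the missing nonnegative terms:

$$\mathcal I(T)\le\sum_a\sum_{s=1}^TJ_a(\partial W_s,\widehat W_{s-1}).$$

We now change the second argument in two steps, using (3).

- Since $\widehat W_s-\widehat W_{s-1}=(B_{s+w-1}-B_{s-1})/w$, replacing $\widehat W_{s-1}$ by $\widehat W_s$ costs at most $J_a(\partial W_s,\varnothing)/w$ per term. The total is at most $3h/w$.
- Replacing $\widehat W_s$ by $W_s$ costs at most $J_a(W_s-\widehat W_s,\varnothing)$ per term. The total is at most $\varepsilon_\ell$.

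By symmetry and (3), we also have $2J_a(\partial W_s,W_s)\le J_a(W_s,W_s)-J_a(W_{s-1},W_{s-1})$. With $\mathcal S(s)=\sum_aJ_a(W_s,W_s)$, the sum telescopes to

$$\mathcal I(T)\le\tfrac12\mathcal S(T)+3h/w+\varepsilon_\ell. \tag{4}$$

*Lower bound.* Let $s=T-w+1$. Then $A_T\succeq W_s$ and $B_T\succeq\widehat W_s$. By (2) and (3),

$$\mathcal I(T)\ge c\sum_aJ_a(A_T,B_T)-\zeta h\ge c\,\mathcal S(s)-\varepsilon_\ell-\zeta h. \tag{5}$$

Together, (4) and (5) give

$$c\,\mathcal S(s)\le\tfrac12\mathcal S(s+w-1)+h\,(3/w+6\Lambda/D+\zeta).$$

Iterate $n$ times from the midpoint $s_0=nw+1$, and use $\mathcal S\le3h$:

$$\mathcal S(s_0)\le h\left(3(2c)^{-n}+\frac{3/w+6\Lambda/D+\zeta}{c-1/2}\right).$$

Choose $n,w,D,\zeta$ in this order so that the right side is at most $\gamma h/80$. Since $W^D_{s_0}\preceq W^\ell_{s_0}$, the channel $W^D_{s_0}$ carries at most $\gamma h/80$ nats.

*The split.* Unrolling the recursion assigns random positions to the nodes of the complete template. The root has position $s_0$. The children of a node at position $s$ have positions $s+o-o'$ and $s+o-o''$, with independent uniform offsets.

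Stop each path when its position leaves $[1,\Lambda]$ or its depth reaches $D$. Put the stopped nodes with position at most $0$ in $R$, and all other stopped nodes in $L$.

The channel $W^D_{s_0}$ reveals exactly the offsets used and $v_L$. The law of the positions is invariant under $s\mapsto\Lambda+1-s$, and the mirrored channel reveals at least $v_R$. The expected leak is therefore at most $\gamma h/40$, and some choice of offsets attains this. ∎

### A.2 Keeping the Signal

Fix bounded $M,f_1,f_2,f_3$, and let $a(u)$ denote the slot of node $u$. For a template with root slot $a$, the *signal* of a sample is

$$\Xi=f_a(v_{\rm root})\prod_{u\text{ internal}}M(e_u)\prod_{u\text{ leaf}}f_{a(u)}(v_u).$$

**Lemma 8.** For each $D\ge2$ and root slot, there are a template with all leaves at depth at least $D$ and an even integer $b\ge2$, such that $\mathbb E_Q\Xi\ge(\mathbb E_QMf_1f_2f_3)^b$ for all $Q,M,f_1,f_2,f_3$.

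**Proof.** Start with the template of depth one. Take a shallowest leaf $u$, and glue a second copy of the whole tree to it at the copy of $u$. The root of the copy becomes a leaf.

The probability of a sample is the product of the probabilities of its edges, divided by the product of the marginal probabilities of the shared vertices. This formula does not depend on the choice of root. So the two copies are independent and identically distributed given $v_u$.

Write the old expected signal as $\mathbb E f_{a(u)}(v_u)g(v_u)$, where $g$ is the conditional expectation of the other factors. The new expected signal is $\mathbb Eg^2$, which is at least the square of the old one. All new leaves are deeper than $u$, so finitely many steps suffice. ∎

This expected signal is a very small constant. It could be carried entirely by atypical samples, on which Lemma 7 says nothing. The next two lemmas let us rule this out after restricting to a suitable set of edges. Let $S$ be the number of internal nodes of the template.

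**Lemma 9.** For each $S$ and $\rho>0$ there is $\Gamma$ with the following property. Given $Q$ and a bounded function $F$ of the sample, one can compute in polynomial time a sum $\tilde F$ of at most $\Gamma$ products $\prod_u\omega_u(e_u)$ of bounded functions, such that

$$\Big|\mathbb E_Q(F-\tilde F)\prod_u\phi_u(e_u)\Big|\le\rho\qquad\text{for all bounded }\phi_u.$$

**Proof.** We use induction on $S$; the case $S=1$ is immediate. Cut the template at an internal node other than the root. This gives two smaller templates, whose samples $z_1,z_2$ are independent given the value $v$ at the cut.

Alon and Naor [3] give a deterministic polynomial time algorithm that maximizes a bilinear form over sign vectors, to within an absolute factor $\kappa>0$. For each $v$, apply it to the current residual, which is initially $F$. While it finds signs $x(z_1)x'(z_2)$ with conditional correlation at least $\kappa\rho/3$, subtract $(\kappa\rho/3)xx'$. Each step lowers the conditional mean square by at least $(\kappa\rho/3)^2$.

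We obtain a sum of $\Gamma_1=O(\rho^{-2})$ products $F_l(z_1)F_l'(z_2)$ of bounded functions. Its error against any bounded product test is at most $\rho/3$.

By induction, approximate each $F_l$ with tolerance $\rho/(3\Gamma_1)$, using $\Gamma_2$ products. Then approximate each $F_l'$ with tolerance $\rho/(3\Gamma_1\Gamma_2)$. Integrating out the opposite side leaves a function of $v$ of absolute value at most $1$ in the first case and $\Gamma_2$ in the second. It can be absorbed into the test function of an adjacent edge. Each of the two replacements thus costs at most $\rho/3$. ∎

Now let $P$ be uniform on $E$, and let $\mathcal P_0,\mathcal P_1,\dots$ be successively finer partitions of $E$. For an internal node $u$, let $\Pi^k_u$ be conditional expectation under $P$, given the part of $\mathcal P_k$ and the endpoint $v_{a(u)}$. Define bounded functions on $E$ from the leaves upward:

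$$G^k_u=f_{a(u)}(v_{a(u)})\ \text{ at leaves},\qquad R^k_u=M\,G^k_{u0}G^k_{u1},\qquad G^k_u=\Pi^k_uR^k_u,$$

where $u0,u1$ are the children of $u$. Add one more index $\top$, with $R^k_\top=f_a(v_a)G^k_{\rm root}$ and $G^k_\top=\Pi^k_\top R^k_\top$, where $\Pi^k_\top$ conditions on the part alone.

Write $\mathbb E_Z$ for sampling with the uniform law on a part $Z\in\mathcal P_k$. On $Z$, the function $G^k_\top$ equals $\mathbb E_Z\Xi$.

**Lemma 10.** For each $\delta>0$ there is $k_0$, depending only on $\delta$ and the template, such that some $k<k_0$ satisfies

$$\|(\Pi^{k+1}_u-\Pi^k_u)R^k_u\|_2\le3\delta$$

for all internal nodes $u$ and for $u=\top$.

**Proof.** Order the indices from the bottom up. We claim that for all $\delta$ and $l$, every long enough interval of values of $k$ contains an interval of length $l$ on which each of the first $j$ sequences $G^k_u$ has $L^2$ diameter at most $\delta$.

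We use induction on $j$. Choose an interval of length $l\lceil4/\delta^2\rceil$ on which the earlier sequences have diameter at most $\delta/8$. On it, the next $R^k_u$ stays within $\delta/4$ of a fixed bounded $R$. The increments of $\Pi^k_uR$ are orthogonal, and their squared norms sum to at most $1$. So on one of the consecutive blocks of length $l$, the sequence $\Pi^k_uR$ has diameter at most $\delta/2$. There $G^k_u$ has diameter at most $\delta$. This proves the claim.

Taking $l=2$, the norm in the lemma is at most $\|R^k_u-R^{k+1}_u\|_2+\|G^{k+1}_u-G^k_u\|_2\le3\delta$. ∎

### A.3 Proof of Theorem 1

We may assume $\tau\le1$. The construction below is carried out for each of the three root slots.

**Constants.** Take $D,\zeta$ from Lemma 7, and the template and $b$ from Lemma 8. Put $\sigma_0=\tau^b$ and $\rho=\sigma_0/32$. Take $\Gamma$ from Lemma 9, put $\delta=\sigma_0/(80\Gamma(S+1))$, and take $k_0$ from Lemma 10. Finally, put

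$$n_0=(2/\delta+1)^{\Gamma(S+1)k_0},\qquad p_0=\frac{\sigma_0}{4n_0},\qquad K=d^{\gamma/5}.$$

**Step 1: partitions.** Start with $\mathcal P_0=\{E\}$. Call a part $Z$ *large* if $P(Z)\ge p_0$. For a large part $Z\in\mathcal P_k$, choose the split $(L,R)$ of depth $D$ with least leak under the uniform law on $Z$. Let $F_Z$ indicate the event

$$\mathbb P_Z(v_L\mid v_{\rm root})\le K\,\mathbb P_Z(v_L)\quad\text{and}\quad\mathbb P_Z(v_R\mid v_{\rm root})\le K\,\mathbb P_Z(v_R). \tag{6}$$

For the other parts put $F_Z=0$.

Apply Lemma 9 to $F_Z$. For each resulting product $\prod_u\omega_u$, let $\lambda_u(v)$ be the conditional expectation of its factors in the subtree of $u$, given $v_u=v$. At leaves, $\lambda_u=1$. Define functions on the edges of $Z$ by

$$\Omega_u=\omega_u\lambda_{u0}\lambda_{u1},\qquad\Omega_\top=\lambda_{\rm root},$$

with each $\lambda$ evaluated at the endpoint in its slot.

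Obtain $\mathcal P_{k+1}$ by dividing each $Z$ according to the values of all these functions, rounded toward zero to multiples of $\delta$. Up to level $k_0$ there are at most $n_0$ parts. Nothing in this step depends on $M$ or the $f_a$.

**Step 2: local search.** Compute every posterior $Q'$ of depth $D$ of the uniform law on every large part. There are polynomially many.

Group the edges in the support of $Q'$ by the triple $\beta=(\lfloor-\ln Q'(v_a)\rfloor)_a$. Nonzero probabilities are at least $d^{-O(1)}$, so $H(\beta)=O(\ln\ln d)$. A group $E_\beta$ satisfies $\ln|V_a(E_\beta)|\le\beta_a+1$. Also $H(e)\le H(\beta)+\mathbb E\ln|E_\beta|$. Hence some group has

$$\Psi(E_\beta)\ge\Phi(Q')-O(\ln\ln d).$$

If any group has $\Psi(E_\beta)>\Psi(E)+(\zeta/2)\ln d$, replace $E$ by it and return to Step 1 for all three slots. Since $|\Psi|=O(\ln d)$, this happens $O(1)$ times. Let $E$ now denote the final hypergraph.

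The uniform law on a large part has $\Phi\ge\Psi(E)+\ln p_0$. For large $d$ it therefore satisfies the hypothesis of Lemma 7, and its split has leak at most $\frac14\ln K$.

The logarithm of each likelihood ratio in (6) is below $-t$ with probability at most $e^{-t}$. So its positive part has mean at most the corresponding mutual information plus one. Markov's inequality gives, for every large part,

$$\mathbb E_ZF_Z\ge1-\frac{\frac14\ln K+2}{\ln K}\ge\frac12. \tag{7}$$

**Step 3: the signal survives on event (6).** Suppose $|\mathbb E_PMf_1f_2f_3|\ge\tau$, and take $k$ from Lemma 10. Fix $Z\in\mathcal P_k$ and one of its products $\omega=\prod_u\omega_u$. Put

$$\varepsilon_{u,Z}=2\delta+\mathbb E_Z\big|(\Pi^{k+1}_u-\Pi^k_u)R^k_u\big|.$$

The function $\Omega_u$ is within $\delta$ of a bounded function that is constant on the parts of $\mathcal P_{k+1}$. Therefore

$$\mathbb E_Z\big|\Pi^k_u\big[\Omega_u(R^k_u-G^k_u)\big]\big|\le\varepsilon_{u,Z}. \tag{8}$$

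Let $\mu_u(v)$ be the conditional expectation, given $v_u=v$, of the product of all factors $\omega$, $M$ and leaf functions in the subtree of $u$. We claim that $\mathbb E_Z|\mu_u-\lambda_uG^k_u|$ is at most the sum of the $\varepsilon_{u',Z}$ over internal nodes $u'$ of that subtree.

At leaves the difference is zero. At an internal node, $\mu_u=\Pi^k_u[\omega_uM\mu_{u0}\mu_{u1}]$. Substituting the approximations for the two children gives $\Pi^k_u[\Omega_uR^k_u]$, and their errors add because all factors are bounded. By (8), this is within $\varepsilon_{u,Z}$ of $\Pi^k_u[\Omega_uG^k_u]=\lambda_uG^k_u$. This proves the claim.

One more application of (8), at $\top$, yields

$$\big|\mathbb E_Z[\omega\,\Xi]-\mathbb E_Z\omega\cdot\mathbb E_Z\Xi\big|\le\sum_u\varepsilon_{u,Z}.$$

Sum over the at most $\Gamma$ products, and average over $Z$ using Lemma 10. Both $\Xi$ and $1$ are product tests in Lemma 9. Hence

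$$\sum_ZP(Z)\,\big|\mathbb E_Z[F_Z\Xi]-\mathbb E_ZF_Z\cdot\mathbb E_Z\Xi\big|\le2\rho+5\delta\,\Gamma(S+1)=\frac{\sigma_0}8.$$

By Lemma 8, each $\mathbb E_Z\Xi$ lies in $[0,1]$. By Lemma 8 and convexity, $\sum_ZP(Z)\mathbb E_Z\Xi\ge\sigma_0$. Parts that are not large have total mass at most $\sigma_0/4$. With (7), this gives

$$\sum_ZP(Z)\,\mathbb E_Z[F_Z\Xi]\ge\frac{3\sigma_0}8-\frac{\sigma_0}8.$$

So some large part $Z$ satisfies $\mathbb E_Z[F_Z\Xi]\ge\sigma_0/4$.

**Step 4: enumeration.** Fix this $Z$ and its split. For each root value $v$, define a matrix indexed by the possible values $z$ of $v_L$ and $z'$ of $v_R$:

$$A_v(z,z')=\frac{\mathbb P_Z(z,z'\mid v)}{\sqrt{\mathbb P_Z(z)\mathbb P_Z(z')}}\;\mathbb E_Z\Big[F_Z\prod_{u\text{ above }L\cup R}M(e_u)\ \Big|\ v,z,z'\Big].$$

It has polynomial size and is computable from $M$. For any functions $\phi,\phi'$, Cauchy–Schwarz and (6) give

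$$\mathbb E_Z\big[F_Z\,|\phi(v_L)\phi'(v_R)|\ \big|\ v\big]\le K\,\|\phi\|_2\|\phi'\|_2.$$

Hence $\|A_v\|_{\rm op}\le K$.

Integrating out the subtrees below the split leaves a bounded function of $v_L$ times a bounded function of $v_R$. So there are vectors $x,x'$ of norm at most one such that $g(v)=x^\top A_vx'$ is bounded and

$$\mathbb E_Z\,f_a(v_a)g(v_a)=\mathbb E_Z[F_Z\Xi]\ge\sigma_0/4.$$

Let $\bar A_v$ be the symmetric matrix with off-diagonal blocks $A_v/K$ and $A_v^\top/K$, padded with one zero row and column, and let $n$ be its order. Then $g(v)=K\operatorname{tr}(\bar A_vY)$ for a positive semidefinite $Y$ of trace one.

We use the matrix multiplicative weights bound [5]. If the $H_t$ are symmetric with $\|H_t\|_{\rm op}\le1$, if $0<\nu\le1$, and if $Y_t\propto\exp(\nu\sum_{t'<t}H_{t'})$ has trace one, then

$$\sum_{t\le T}\operatorname{tr}H_t(Y-Y_t)\le\nu T+\frac{\ln n}{\nu}.$$

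Take $\nu=\sigma_0/(16K)$. While some $v$ has $|\operatorname{tr}\bar A_v(Y-Y_t)|>2\nu$, choose $H_t=\pm\bar A_v$ with the matching sign. This stops within $(\ln n)/\nu^2$ steps. Thus a sequence of $O(K^2\ln d)$ signed vertices determines a function $\tilde g(v)=K\operatorname{tr}(\bar A_vY_t)$ that is uniformly within $\sigma_0/8$ of $g$. Clipping it to $[-1,1]$ preserves this.

List the functions $v\mapsto P(Z\mid v_a=v)\,\tilde g(v)$, for all large parts $Z$ at all levels below $k_0$ and all such sequences. This takes time $\exp(O(K^2\ln^2d))\le\exp(d^{\gamma/2})$. One of them has correlation at least $p_0\sigma_0/8$ with $f_a$ under $P$. Let $\sigma$ be the least of these constants over the three slots. ∎

### A.4 Proof of Lemma 2

Suppose that in some instance at most $\Delta'$ edges pass through any two vertices, and that

$$e^{2\Psi}\ge\Delta'\Delta. \tag{9}$$

The output $E'$ of Theorem 1 then satisfies, for each slot $a$,

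$$|E'|^2\ge\Delta'\Delta\prod_{a'}|V_{a'}(E')|\ge\Delta\,|V_a(E')|\,|E'|.$$

This is the required bound. There are three cases.

*Case 1: some triple $(i,k,j)$ occurs at least $\Delta$ times.* Its occurrences form an instance with one vertex per slot. It is listable with the constant functions $\pm1$, since $\sigma\le\tau$.

Otherwise, greedily remove disjoint groups of $\Delta^3$ comparisons that agree in two slots, until no such group remains.

*Case 2: at least $m/2$ comparisons remain.* Their natural instance has $\Delta'=\Delta^3$ and

$$e^\Psi\ge\tfrac12md^{-3c}\ge\tfrac12d^{0.44\gamma}\ge\Delta^2.$$

So (9) holds.

*Case 3: some $m'\ge m/6$ comparisons lie in groups for the same two slots.* We build a new instance on them.

- Slot 1 has one vertex per group. Its label is the tensor product of the two shared labels.
- Slot 2 holds the remaining index, divided into copies that each lie in at most $\Delta^3$ edges. There are at most $m'/\Delta^3+d\le2m'/\Delta^3$ copies.
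- Slot 3 holds the colors of a greedy proper edge coloring of the resulting bipartite multigraph. There are at most $2\Delta^3$ colors, each with one dummy label.

The form (1) is bilinear in the first two labels, so this is an instance. Since Case 1 fails, we may take $\Delta'=\Delta$. The product of the three vertex counts is at most $4m'^2/\Delta^3\le4d^4$. Therefore

$$e^{2\Psi}\ge\tfrac14\Delta^3(4d^4)^{-\gamma/25}\ge\Delta^2,$$

and (9) holds again. ∎

### A.5 Proof of Lemma 3

Let $k=(r+1)^2$. We use Matoušek's partition theorem [21]. For $n$ points in $\mathbb R^k$ and $2\le s<n$, it finds in polynomial time a partition into classes of size in $[s,2s)$, each inside a relatively open simplex, such that every hyperplane crosses $O_k((n/s)^{1-1/k})$ of the simplices. Crossing means meeting without containing.

Put $n_1=\max(|\mathcal A_a|,2C)$. Replace each label $\alpha$ by $\lceil\pi(\alpha)n_1\rceil$ distinct points, so close to $\alpha$ that no sign of the form changes when all three slots are perturbed. This gives $n\in[n_1,2n_1]$ points. Apply the theorem with $s=\lceil n/C\rceil$, and let $p(t\mid\alpha)$ be the fraction of the points of $\alpha$ in class $t$. Each class has probability $O(1/C)$.

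Enclose each class in a compact polytope with $O_k(1)$ vertices inside its simplex. A fixed linear functional then has constant sign, in $\{-,0,+\}$, on a random polytope, except with probability $O_k(C^{-1/k})$.

Draw the three polytopes independently. Each pair of vertices from two of them defines a linear functional on the third. By a union bound, all these functionals have constant sign, except with probability $O_k(C^{-1/k})$. In that event, changing one vertex at a time shows that all triples of vertices have the same sign. By trilinearity, the sign is constant on the product of the polytopes, and hence on the product of the cells. Choose $C$ large. ∎

### A.6 Proof of Lemma 4

Let $\alpha^*$ be an optimal labeling, with value $\mathrm{OPT}=\mathbb E\,w_es_e$. We maintain a distribution $\pi_v$ on the labels of each vertex, initially uniform. Let $\mathrm{val}(\pi)$ be the expected value when labels are drawn independently.

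Apply Lemma 3 to each $\pi_v$. Put $p^*_v=p_v(\cdot\mid\alpha^*_v)$ and $\bar p_v=\sum_\alpha\pi_v(\alpha)p_v(\cdot\mid\alpha)$. For $t\in[C]^3$, let $M_t(e)$ be the maximum of $w_es_e$ over the product of the corresponding cells, or zero if one is empty. Define

$$\mathcal V(p)=\sum_t\mathbb E\,M_t(e)\prod_ap_{v_a}(t_a).$$

Then $\mathcal V(p^*)\ge\mathrm{OPT}$. By Lemma 3, $\mathcal V(\bar p)\le\mathrm{val}(\pi)+2\theta$.

Suppose $\mathrm{val}(\pi)<\mathrm{OPT}-3\theta$, so that $\mathcal V(p^*)-\mathcal V(\bar p)>\theta$. Change $p^*$ to $\bar p$ one slot at a time. For some $a$ and $t$ we get $\mathbb E\,M_tf_1f_2f_3\ge\tau$, where $f_a(v)=p^*_v(t_a)-\bar p_v(t_a)$ and the other two functions are bounded. The list for $(M_t,a)$ therefore contains $g$ with $\mathbb Ef_ag\ge\sigma$.

For $v\in V_a$, update

$$\pi_v(\alpha)\leftarrow\pi_v(\alpha)\Big(1+\tfrac\sigma2\,g(v)\big(p_v(t_a\mid\alpha)-\bar p_v(t_a)\big)\Big).$$

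This is again a distribution of full support. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the nonnegative potential $\sum_a\mathbb E\ln(1/\pi_{v_a}(\alpha^*_{v_a}))$ falls by at least $\sigma^2/4$. It starts at $O(d^{\gamma/10})$. So within $O(d^{\gamma/10})$ updates we reach $\mathrm{val}(\pi)\ge\mathrm{OPT}-3\theta$.

The algorithm tries every sequence of choices $(a,t,g)$ up to this length. It rounds each resulting $\pi$ by conditional expectations and returns the best labeling. There are $\exp(O(d^{\gamma/10}\cdot d^{\gamma/2}))$ sequences. ∎

## B Generalization Error

### B.1 Proof of Theorem 5

(a) The instances depend only on the indices, so they are independent of which outcomes are hidden. Fix one instance $E$. For a labeling $s$, let $\mathrm{Rev}(s)$ and $\mathrm{Hid}(s)$ be the sums of $y_es_e$ over revealed and hidden edges.

By Lemma 2, the logarithm of the number of labelings is $O(|E|d^{\gamma/10}/\Delta)=o(|E|)$. Each difference $\mathrm{Rev}(s)-\mathrm{Hid}(s)$ is a sum of $|E|$ independent random signs. Hence

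$$\mathbb E\max_s|\mathrm{Rev}(s)-\mathrm{Hid}(s)|=o(|E|).$$

Fix $X\in\mathcal X_r$, and let $s^X$ be its labeling from Definition 2. By Lemma 4, the fitted labeling $\hat s$ satisfies $\mathrm{Rev}(\hat s)\ge\mathrm{Rev}(s^X)-3\theta|E|$. Therefore

$$\mathbb E\,\mathrm{Hid}(\hat s)\ge\mathbb E\,\mathrm{Hid}(s^X)-(3\theta+o(1))|E|.$$

The number of hidden errors is half the difference between the number of hidden edges and $\mathrm{Hid}$. The labeling $s^X$ errs only on comparisons that $X$ violates. Fewer than $m=o(N)$ comparisons lie outside the instances. Summing, the expected number of errors is at most $\frac N2(\mathrm{err}_\epsilon(X)+3\theta+o(1))$. Since $\theta=\eta/4$, part (a) follows.

(b) Given a query $(i,k,j)$, insert it at a uniformly random position in the sample, making a list of length $N$. Hide each of the other outcomes with probability $1/2$, and return the prediction of Algorithm 1 for the query.

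For a query drawn from $\mathcal D$, this is the experiment of (a) on $N$ independent comparisons, conditioned on a uniformly random position being hidden. The error probability is thus $2/N$ times the expected number of hidden errors. Apply (a) with a fixed $X$ and average over the list. Running the procedure for all of the at most $d^3$ queries takes time at most $\exp(d^\gamma)$. ∎

### B.2 Proof of Proposition 6

Use $2n$ items and $n$ entities. Turn a triple $(i,k,j)$ with label $y$ into the comparison $(i,n+k,j,y)$. For a planted assignment $x$, define the rank one matrix

$$X_{ij}=\tfrac13(2+x_i)x_j,\qquad X_{n+k,j}=\tfrac13(1+x_k)x_j.$$

The difference $X_{ij}-X_{n+k,j}$ has absolute value at least $1/3$. Its sign equals $x_ix_kx_j$ unless $(x_i,x_k)=(1,-1)$, which has probability at most $1/4$. Hence $\mathrm{err}_{1/3}(X)\le\frac14(0.9)+\frac34(0.1)=0.3$.

A learner with $\eta=0.05$ would therefore mispredict one fresh label with probability at most $0.35$. With random labels this probability is $1/2$. Since $d=3n$, a learner using $d^{3/2-\gamma}$ samples gives a distinguisher with advantage $0.15$ that uses at most $n^{3/2-\gamma/2}$ triples. For small enough $\xi$, running time $\exp(d^\xi)$ contradicts the conjecture. ∎
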